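# Undecidability of Controllability and Stability for Semiautonomous Neural Ordinary Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the controllability and stability of a semiautonomous neural ordinary differential equation (SA-NODE) with one hidden ReLU layer can be determined from its rational weights. We prove that no algorithm does this, even when the dimension and width are fixed at suitable values. On a prescribed horizon, approximate and exact controllability are undecidable for driftless systems with a neural control operator. With a free horizon, they are undecidable in dimension 22 for a bias-free drift and one input entering through a constant vector. Global asymptotic stability is undecidable for bias-free networks without input. The accuracy that guarantees a neural surrogate inherits controllability admits no computable bound. In the positive direction, for a constant control operator, controllability on *every* horizon is equivalent to a finite test extending Kalman's rank condition. The negative results rest on an exact simulation of Turing machines by the flow of a shallow ReLU network.

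## 1. Introduction

### 1.1 Neural ordinary differential equations with controls

Neural ordinary differential equations [9] model a dynamical system by a trainable vector field. In the semiautonomous version of Li, Liu, Liverani and Zuazua [15], this field is a shallow network in state and time. Jha and George [12] added an input and introduced the controlled SA-NODE

$$\dot y=f_\Theta(y,t)+G_\Phi(y,t)u,\qquad y\in\mathbb R^d,\quad u\in\mathbb R^m. \tag{1.1}$$

Here $\sigma(s)=\max\{s,0\}$ and

$$f_\Theta=\sum_{i=1}^P W_i\circ\sigma(A_i^1y+A_i^2t+B_i),\qquad G_\Phi=\sum_{j=1}^Q \widetilde W_j\circ\sigma(\widetilde A_j^1y+\widetilde A_j^2t+\widetilde B_j).$$

They give approximation rates for trajectories. They also show that an approximately controllable system has a surrogate (1.1) that steers, up to a given tolerance, between the points of a compact set. This second statement gives no value for the control bound or for the accuracy required. The controllability of their trained networks is examined by numerical steering.

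### 1.2 Certifying a controlled SA-NODE

Before a learned model is used for control, one wants to know whether that particular model is controllable or stable. For linear models, the Kalman and Routh–Hurwitz criteria answer these questions. A shallow ReLU field is globally Lipschitz and affine on finitely many polyhedra, so one may hope for similar criteria in terms of its weights. We show that none exist in general, and we identify a controllability property that does have one.

### 1.3 Related literature

Controllability criteria are known for special classes. Sontag and Sussmann [21] treat recurrent networks with activations such as $\tanh$. Camlibel, Heemels and Schumacher [8] and Thuan and Camlibel [22] give algebraic criteria for continuous conewise linear and piecewise affine systems, under invertibility assumptions on a transfer matrix.

The closest negative results concern discrete time. Blondel and Tsitsiklis [5] prove that controllability is undecidable for simple hybrid systems. Blondel, Bournez, Koiran and Tsitsiklis [4] prove the same for stability of saturated linear maps; see also [3]. Our use of Hooper's theorem [11] comes from [4].

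In continuous time, Turing machines have been simulated by discontinuous piecewise constant fields [1], by continuous fields that multiply data with clock signals [7], and by polynomial fields [10]. Neither discontinuities nor products are available in a ReLU field. Bournez, Cohen and Wurm [6] list as open whether a Lipschitz piecewise affine differential equation, in any dimension, can simulate a Turing machine by its flow. Theorem 3.3 gives such a simulation, exact on encoded configurations, with one hidden layer.

We use several classical devices: Cantor codes for tapes [17, 20], Bennett's history and uncomputation [2], Branicky's alternating clock phases [7], and the enlargement technique of Jurdjevic and Kupka [13]. Cone iterations related to our positive result appear for switching linear systems in [14]. The main new ingredients are an exact gate made from two pulses with identical edges (Theorem 3.3) and an integral inequality that prevents a control from profiting by corrupting the computation (Lemma 4.5).

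**Main contributions.** The undecidability statements below hold for rational weights and a fixed dimension and width.

1. On any prescribed horizon, approximate and exact controllability of driftless systems (1.1) are undecidable (Theorem 4.1). The control bound and the accuracy needed to preserve controllability admit no computable bounds (Corollary 4.2).
2. For constant $G_\Phi$, controllability on every horizon is characterized by a finite test that ignores biases and time weights (Theorem 4.4).
3. Controllability on some horizon is undecidable for $\dot y=F(y)+e_1u$, with $F$ bias-free and $d=22$ (Theorem 4.6). Thus no effective criterion covers all continuous conewise linear systems.
4. Global asymptotic stability is undecidable for bias-free networks, including those of the form $\dot y=-y+\sigma(Ay)$. Feedback stabilizability is undecidable too (Section 5).

**Organization of the paper.** Section 2 fixes the framework. Section 3 constructs the simulation. Sections 4 and 5 treat controllability and stability, and Section 6 concludes.

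## 2. Controlled SA-NODEs: Framework

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm and $e^{tV}$ for the flow of a field $V$. A *network of width $P$* is a map

$$N(x)=\sum_{i=1}^Pw_i\,\sigma(a_i(x)),$$

where the $a_i$ are affine forms and the $w_i$ are vectors or matrices. Except in Section 4.2, all coefficients are rational. Networks have the form used in (1.1): take equal rows in each inner matrix, equal bias entries and zero time weights.

Affine maps are networks. So is a continuous piecewise affine function of one affine form, with width bounded in terms of its number of pieces.

A network is *bias-free* if all the $a_i$ are linear. It is then positively homogeneous. The *homogenization* $\widehat N(x,e)$ is the bias-free network obtained by multiplying every bias by a new variable $e$. For $e>0$ it equals $eN(x/e)$.

### 2.2 Controllability

Controls belong to $L^\infty(0,T;\mathbb R^m)$. The fields in (1.1) are globally Lipschitz, so solutions exist and are unique.

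**Definition 2.1.** System (1.1) is *exactly controllable on $[0,T]$* if, from every initial state, the set of states reachable at time $T$ is $\mathbb R^d$. It is *approximately controllable on $[0,T]$* if each of these sets is dense. It is *trapped* if, from some initial state, the union of the reachable sets over all times is not dense.

A trapped system is neither exactly nor approximately controllable, whether the horizon is fixed or free.

### 2.3 Turing machines

A configuration of a deterministic one-tape Turing machine consists of any state and any filling of the two-way infinite tape. The machine is *mortal* if its run from every configuration is finite. Besides the undecidability of the halting problem, we use the following result.

**Theorem 2.2 (Hooper [11]).** *No algorithm decides whether a given Turing machine is mortal.*

## 3. Exact Simulation of Machines by SA-NODEs

We pass from machines to programs on real registers, then to compositions of shears, and finally to flows.

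### 3.1 Interval programs

An *interval program* has finitely many states and $k$ registers with values in $[0,R]$, where $R\ge1$ is an integer. Each state has one designated register.

An instruction $\iota\in\{1,\dots,J\}$ consists of a source state, a target state, a compact rational interval $I_\iota\subset[0,R]$ (possibly a point), and a nonconstant rational affine function $\alpha_\iota$ with $\alpha_\iota(I_\iota)\subset[0,R]$. It applies when the program is in the source state and the designated register lies in $I_\iota$. It then applies $\alpha_\iota$ to that register and moves to the target state.

Instructions with the same source have disjoint intervals. A run stops when no instruction applies. The program is *mortal* if every run, from any state and any real register values, is finite.

**Lemma 3.1.** *From a Turing machine $\mathcal M$ one can compute*

1. *an interval program with $k=2$;*
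2. *an interval program for which $k$ and $J$ are absolute constants.*

*Each is mortal if and only if $\mathcal M$ is, and a run of $\mathcal M$ with $j$ steps yields a run with at least $j$ steps. For the first program, each input word gives a computable rational configuration whose run is finite exactly when $\mathcal M$ halts on that word.*

*Proof.* **Step 1 (two stacks).** Code the tape symbols by binary blocks of equal length, with the blank coded by zeros. Keep the state and scanned symbol in a finite control, and the two half-tapes in two infinite binary stacks. A machine step pushes a block onto one stack and pops a block from the other. This automaton stops if the machine stops or if a popped block is not a code.

Every run of the automaton stops or reaches the beginning of a machine step in bounded time. Blocks that are never read may be replaced by valid ones. Hence the automaton is mortal exactly when $\mathcal M$ is.

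Represent each stack by a register. Pushing the bit $b$ is the map $x\mapsto(x+2b)/3$ on $[0,1]$. Popping is $x\mapsto3x$ on $[0,1/3]$ and $x\mapsto3x-2$ on $[2/3,1]$. Ternary Cantor codes turn runs of the automaton into runs of this program, and eventually blank tapes have rational codes.

Conversely, assign to a real number the bits that successive pops would produce, padded with zeros once popping becomes impossible. This turns each infinite run of the program into one of the automaton. We have obtained the first program.

**Step 2 (an interpreter of fixed size).** Number the states of the automaton and code its table by an integer $\mathsf n$. Consider the function that sends $(\mathsf n,q)$ to the operation performed in state $q$ and its at most two successors. It returns "stop" if $q$ is not a state. For a standard coding it is primitive recursive, so a fixed LOOP program computes it [16].

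A LOOP program can be written using only increments and nested loops of the form

$$\textbf{while }c\ne0:\quad c:=c-1;\ \text{body},$$

where the body does not touch $c$. These operations are interval instructions: the increment uses $[0,R-1]$, and the test uses $\{0\}$ and $[1,R]$. By induction on nesting, such code finishes or stops from any line and any real register values.

The second program has the two stack registers, a counter $q$ and finitely many work counters. It repeats the following pass:

- Empty the work counters and add $\mathsf n$ to one of them.
- Move $q$ into another work counter by a loop.
- Run the LOOP program.
- Perform the indicated stack operation and move the appropriate successor into $q$.

An infinite run eventually begins a pass. The second item can be completed only if $q$ is an integer. Thus every later pass performs one step of the automaton.

Conversely, choose $R$ larger than all counter values arising in passes from the finitely many states of the automaton. Then every run of the automaton is reproduced. Only the constants $\mathsf n$ and $R$ depend on $\mathcal M$. ∎

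### 3.2 Reduction to four shears

Flows are invertible, so we record the history of a run. Let

$$D=\{1,\dots,J\}\times[0,R]^k\times[0,1]\subset\mathbb R^{k+2}.$$

A point $\xi=(\iota,x,w)$ represents the registers $x$ and the target state of $\iota$. Let $U\subset D$ be the set where some instruction $\kappa$ applies. If $x'$ denotes the updated registers, put

$$\tau(\iota,x,w)=\Bigl(\kappa,\ x',\ \frac{w+2\iota}{2J+1}\Bigr)\in D .$$

The program is mortal exactly when $\tau$ has no infinite orbit in $U$.

A *shear* is a map $X\mapsto X+\sum_iw_i\sigma(a_i(X))$ in which every $a_i$ is constant in the direction of every $w_j$.

**Lemma 3.2.** *One can compute shears $S_1,\dots,S_4$ of $\mathbb R^{k+2}\times\mathbb R^{k+2}\times\mathbb R$, with widths bounded in terms of $k$ and $J$, whose composition $S=S_4S_3S_2S_1$ has the following properties.*

1. *$S(\xi,0,0)=(\tau\xi,0,0)$ for $\xi\in U$.*
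2. *The last coordinate of $S(\xi,0,0)$ is positive for $\xi\in D\setminus U$. Only $S_1$ changes the last coordinate.*
3. *If $S$ has a bounded forward orbit, the program is not mortal.*

*Proof.* Suppose that $g(\iota,s)$ is continuous and piecewise affine in $s\in[0,R]$ for each $\iota\in\{1,\dots,J\}$. It is a function of $(R+1)\iota+s$, which ranges over disjoint intervals. Interpolating across the gaps and extending by constants makes $g$ the restriction of a network. This network is nonnegative if $g$ is.

We use this observation three times.

- For fixed $\iota$, the label $\kappa$ and the difference $x'-x$ depend on one register and are affine on each of finitely many disjoint intervals. Summing over the registers gives a network $N_+$ equal to $\tau$ on $U$.
- The pair $(\iota,w)$ is a piecewise affine function of the last coordinate of $\tau\xi$, again on disjoint intervals. Each $x_j$ is an affine function of $x_j'$ for fixed $\kappa$. This gives a network $N_-$ with $N_-(\tau\xi)=\xi$ on $U$.
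- There is a network $\chi\ge0$ with zero set $U$. Add the distances of the coordinates from the corresponding factors of $D$. Then add the distance of the designated register from the available intervals, taken to be $1$ if there are none.

In coordinates $(\xi,\eta,z)$, define

$$\begin{aligned}
S_1&:\ z\mapsto z+\chi(\xi)+\|\eta\|_{\ell^1}, & S_2&:\ \eta\mapsto\eta+N_+(\xi),\\
S_3&:\ \xi\mapsto\xi+\eta-N_-(\eta), & S_4&:\ \eta\mapsto\eta-\xi .
\end{aligned}$$

For $\xi\in U$, the last three maps send $(\xi,0)$ to $(\xi,\tau\xi)$, then to $(\tau\xi,\tau\xi)$, then to $(\tau\xi,0)$. This gives (1), and (2) is immediate.

Along a bounded orbit, $z$ is nondecreasing, so its increments tend to zero. On the orbit of any accumulation point, all increments vanish. That orbit has $\eta=0$ and $\xi\in U$ throughout, so it yields an infinite orbit of $\tau$. ∎

### 3.3 The simulation theorem

**Theorem 3.3 (Exact simulation).** *Given an interval program, put $n=2k+12$ and $\Pi=[-1,1]^n$. One can compute a network $V:\mathbb R^n\to\mathbb R^n$ whose width depends only on $k$ and $J$, an injective rational affine map $E:\mathbb R^{k+2}\to\mathbb R^n$, and a rational affine form $\ell$ such that:*

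1. *If $\xi\in U$, then $e^{32V}E(\xi)=E(\tau\xi)$, and this orbit segment lies in $\Pi\cap\{\ell\le0\}$.*
2. *If $\xi\in D\setminus U$, then $\ell(e^{32V}E(\xi))>0$.*
3. *Some forward orbit of $V$ stays in $\Pi$ if and only if the program is not mortal.*

*Proof.* **Step 1 (the clock).** Let $\operatorname{sat}$ denote truncation to $[-1,1]$, and consider

$$\dot p=\operatorname{sat}(q),\qquad \dot q=-\operatorname{sat}(p),\qquad \dot c=|p|+|q|-\tfrac{191}{24}. \tag{3.1}$$

The energy $\mathcal E=\int_0^p\operatorname{sat}+\int_0^q\operatorname{sat}$ is conserved, and $\mathcal E\le|p|+|q|\le\mathcal E+1$. Its positive level sets are periodic orbits of $(p,q)$.

If $\mathcal E\ge6$, then $|p|\le5$ implies $|q|\ge1$. Thus $p$ crosses $[-5,5]$ alternately upward and downward at unit speed. Each period contains four *windows*, in which $p$ runs

$$\text{from }-5\text{ to }0,\qquad\text{from }0\text{ to }5,\qquad\text{from }5\text{ to }0,\qquad\text{from }0\text{ to }-5 .$$

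If $\mathcal E<6$, then $\dot c\le7-191/24<0$, so $c$ is unbounded.

The *standard clock* starts at $(p,q,c)=(-15/2,0,0)$. It passes through $(p,q)=(-7,1)$, $(-1,7)$ and $(0,15/2)$ at times $1$, $7$ and $8$. By symmetry its period is $32$. The integral of $|p|+|q|$ over a quarter period is $\frac{47}6+48+\frac{47}6=\frac{191}3$. Hence $c$ has period $8$. Since $\dot c\le1/24$, we have $|c|\le1$.

**Step 2 (pulses).** Let $\psi$ be the primitive of $\sigma(s)-2\sigma(s-1)+\sigma(s-2)$ that vanishes for $s\le0$. It increases from $0$ to $1$ on $[0,2]$. Put

$$\beta_l(s)=\psi(s)-\psi(s-2-l),\qquad l=0,1 .$$

These pulses are supported in $[0,5]$, have maximum $1$, and satisfy $0\le\beta_0\le\beta_1$. Their edges have the same shape, and their plateaus have lengths $0$ and $1$. Therefore, for every continuous $g$,

$$\int_0^5\bigl[g(\beta_1(s))-g(\beta_0(s))\bigr]\,ds=g(1)-g(0). \tag{3.2}$$

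Add four variables with

$$\dot r_l=\beta_l'(p+5),\qquad \dot{\tilde r}_l=\beta_l'(p),\qquad l=0,1. \tag{3.3}$$

The right-hand sides are networks. Suppose that $\mathcal E\ge6$. Then $r_l$ has a constant rest value outside windows 1 and 4. It exceeds this value by $\beta_l(p+5)$ in window 1 and lies below it by $\beta_l(p+5)$ in window 4. The variable $\tilde r_l$ behaves in the same way in windows 2 and 3, with $\beta_l(p)$. Consequently, the four variables stay in $[-1,1]$ exactly when all their rest values are zero.

Set

$$s_l^1=r_l,\qquad s_l^2=\tilde r_l,\qquad s_l^3=-\tilde r_l,\qquad s_l^4=-r_l .$$

With zero rest values, $s_l^\nu$ traces the pulse $\beta_l$ at unit speed in window $\nu$, forward or backward, and is nonpositive elsewhere.

**Step 3 (gates).** Write $S_\nu(X)=X+\sum_iw_i^\nu\sigma(a_i^\nu(X))$, with $X=(\xi,\eta,z)\in\mathbb R^{2k+5}$. Compute a rational cube $\mathcal Q=[-\varrho,\varrho]^{2k+5}$ containing all points

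$$X+\sum_it_iw_i^\nu\sigma(a_i^\nu(X)),\qquad 0\le t_i\le1, \tag{3.4}$$

where $1\le\nu\le4$ and $X=S_{\nu-1}\cdots S_1(\xi,0,0)$ with $\xi\in D$. Then choose a positive rational $\Gamma$ bounding every $a_i^\nu$ on $\mathcal Q$. Define

$$\dot X=\sum_{\nu=1}^4\sum_iw_i^\nu\Bigl[\sigma\bigl(a_i^\nu(X)+\Gamma(s_1^\nu-1)\bigr)-\sigma\bigl(a_i^\nu(X)+\Gamma(s_0^\nu-1)\bigr)\Bigr]. \tag{3.5}$$

Equations (3.1), (3.3) and (3.5) define a network $V$ in dimension $2k+12$. We prove the theorem for the box $\mathcal Q\times[-8,8]^2\times[-1,1]^5$, whose last factor holds $c$ and the pulse variables. A diagonal change of coordinates turns this box into $\Pi$.

Suppose that $\mathcal E\ge6$, the rest values are zero, and $X\in\mathcal Q$. The $\nu$th group of terms in (3.5) vanishes outside window $\nu$. During that window it is the only active group, so the shear property keeps every $a_i^\nu(X)$ constant. By (3.2), the $i$th bracket integrates to

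$$\sigma(a_i^\nu(X))-\sigma(a_i^\nu(X)-\Gamma)=\sigma(a_i^\nu(X)).$$

Thus window $\nu$ performs $S_\nu$ exactly. The brackets are nonnegative, so the intermediate points have the form (3.4).

**Step 4 (conclusion).** Let $E(\xi)$ consist of $X=(\xi,0,0)$, the initial state of the standard clock, and zero pulse variables. For $\xi\in D$, follow the four gates one at a time. The resulting curve stays in $\mathcal Q$ by (3.4), so it solves the full equation (3.5). At time $32$ we have $X=S(\xi,0,0)$, and the other variables have returned to their initial values.

Put $\ell=z-\varrho(p+15/2)$. For $\xi\in U$, we have $z=0$ outside window 1. Inside it, $z\le\varrho$ and $p\ge-5$. Since always $p\ge-15/2$, this proves (1). At time $32$ we have $\ell=z$, so Lemma 3.2 gives (2).

If the program is not mortal, (1) gives a forward orbit in the box. Conversely, take any such orbit. Boundedness of $c$ forces $\mathcal E\ge6$, and the bounds on the pulse variables force zero rest values. Sampling $X$ at the beginning of each window 1 gives a bounded orbit of $S$. Lemma 3.2 now proves (3). ∎

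**Remark 3.1.** With the first program of Lemma 3.1, every Turing machine is simulated by a shallow ReLU flow in a cube of $\mathbb R^{16}$.

We shall detect departure from the cube by the bias-free network

$$\phi(y,e)=\sum_{i=1}^n\bigl[\sigma(y_i-e)+\sigma(-y_i-e)\bigr]. \tag{3.6}$$

For $e>0$, it vanishes exactly when $y\in e\Pi$.

## 4. Controllability of Controlled SA-NODEs

### 4.1 A prescribed horizon

**Theorem 4.1 (Undecidability on a prescribed horizon).** *There are integers $d,Q$ and an algorithm that assigns to each Turing machine $\mathcal M$ a network $G:\mathbb R^d\to\mathbb R^{d\times(d+1)}$ of width $Q$ such that the system $\dot y=G(y)u$ is*

- *exactly controllable on $[0,T]$ for every $T>0$, if $\mathcal M$ is mortal;*
- *trapped, otherwise.*

*Hence, for each $T>0$, approximate and exact controllability on $[0,T]$ are undecidable for this architecture. If the width may vary, one can take $d=16$.*

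*Proof.* Apply Theorem 3.3 to the second program of Lemma 3.1, or to the first for the last assertion. Put $d=n$ and consider

$$\dot y=u_0V(y)+\phi(y,1)\,(u_1,\dots,u_d). \tag{4.1}$$

Suppose that $\mathcal M$ is not mortal. The $\omega$-limit set of a forward orbit in $\Pi$ contains a complete orbit $\gamma:\mathbb R\to\Pi$. For any control, $\gamma(\int_0^tu_0)$ solves (4.1). By uniqueness, no trajectory from $\gamma(0)$ leaves $\Pi$.

Suppose that $\mathcal M$ is mortal. Trajectories of (4.1) can be reversed, so reachability in free time is an equivalence relation. Given $y$, choose $t$ with $e^{tV}y\notin\Pi$. On a small ball about $e^{tV}y$, the function $\phi(\cdot,1)$ is bounded away from zero. Every segment in that ball can then be followed with a bounded control.

The preimage of the ball under $e^{tV}$ is therefore a neighborhood of $y$ within its equivalence class. All classes are open, and $\mathbb R^d$ is connected, so there is only one class. Rescaling time gives any prescribed horizon. ∎

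The next result shows that the preservation statement of [12] cannot be made effective through a control bound or an accuracy requirement.

**Corollary 4.2 (No computable margins).** *Let $\delta=\delta(\mathcal M)\in(0,1)$ be any computable rational-valued function on Turing machines. For some $\mathcal M$, system (4.1) is exactly controllable on every horizon and has both of the following properties.*

1. *From some point of $\Pi$, no control with $\|u\|_{L^\infty}\le1/\delta$ leaves $\Pi$ during $[0,1]$.*
2. *There is a network $\widetilde G$, within $\delta$ of $G$ on $[-3,3]^d$, such that all trajectories of $\dot y=\widetilde G(y)u$ from some point remain in $[-2,2]^d$.*

*Proof.* For every computable $h$, some mortal machine has a run longer than $h(\mathcal M)$. Otherwise mortality could be decided by checking the finitely many tape portions relevant to a run of length $h(\mathcal M)+1$. By Theorem 3.3(1), we may thus assume that $\mathcal M$ is mortal and that $V$ has an orbit segment in $\Pi$ whose duration exceeds a computable bound of our choice.

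For (1), start at the midpoint of a segment of duration greater than $2/\delta$.

For (2), let $\lambda$ be a rational Lipschitz bound for $V$ and put $\varepsilon=\delta/(3+\lambda+3d)$. By the pigeonhole principle, a long enough segment has two points, at distinct integer times, within $\varepsilon$ of each other. Close the arc between them by a correction linear in time. After smoothing and a general position perturbation, we obtain an embedded smooth closed curve $\gamma$ within $2\varepsilon$ of $\Pi$, with

$$|\dot\gamma-V(\gamma)|<(2+\lambda)\varepsilon .$$

Extend $\dot\gamma$ to a field that contracts the normal coordinates of a tubular neighborhood. On a thin tube, lying within $3\varepsilon$ of $\Pi$, this field is still within $(2+\lambda)\varepsilon$ of $V$ and points strictly inward at the boundary. Glue it to $V$ with a cutoff just outside the tube.

Universal approximation [18] gives a network $\widetilde V$ that still points inward and is within $(3+\lambda)\varepsilon$ of $V$ on $[-3,3]^d$. The tube then contains a complete orbit of $\widetilde V$, on which $\phi(\cdot,1+3\varepsilon)$ vanishes. Using these two networks in (4.1) changes $G$ by at most $\delta$ on $[-3,3]^d$. Trajectories starting on that orbit never leave it. ∎

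### 4.2 A finite test for constant control operators

In this subsection $G_\Phi\equiv G$ is constant and the weights may be real. Delete the biases and time weights from the drift:

$$F(x)=\sum_{i=1}^PW_i\circ\sigma(A_i^1x).$$

Writing $\operatorname{cone}$ for the convex conic hull, define

$$L_0=\operatorname{Im}G,\qquad K_j=L_j+\operatorname{cone}F(L_j),\qquad L_{j+1}=K_j\cap(-K_j). \tag{4.2}$$

The $L_j$ are increasing subspaces, so $L_{d+1}=L_d$. The map $F$ is linear on finitely many polyhedral cones. Hence every $K_j$ is polyhedral, and (4.2) can be computed exactly for rational weights. If $F(x)=Ax$, then $L_d$ is Kalman's controllable subspace.

Let $\Psi_t^u(x)$ be the solution of $\dot x=F(x)+Gu$ starting from $x$, and let $\lambda$ be a Lipschitz constant of $F$. Homogeneity and Grönwall's inequality give

$$\Psi_t^{su}(sx)=s\Psi_t^u(x)\quad(s\ge0),\qquad |\Psi_t^u(x)-\Psi_t^u(0)-x|\le(e^{\lambda t}-1)|x|. \tag{4.3}$$

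Call a vector $v$ *fast* if $\Psi_{t_j}^{u_j}(0)\to v$ for some controls $u_j$ and times $t_j\to0$. By (4.3), the same controls send any sequence $x_j\to x$ to points converging to $x+v$.

**Lemma 4.3.** *The fast vectors form a convex cone containing every $K_j$.*

*Proof.* Scaling and concatenation show that they form a convex cone. The constant controls $u/t$ on $[0,t]$ show that this cone contains $\operatorname{Im}G$.

Suppose that $v$ and $-v$ are fast. Move approximately to $v/t$, apply the zero control for time $t$, and then move approximately by $-v/t$. In total time at most $2t$, this approaches the point

$$\Psi_t^0(v/t)-v/t=\frac{\Psi_t^0(v)-v}{t}$$

as closely as we wish. Letting $t\to0$ shows that $F(v)$ is fast. The lemma follows by induction on $j$. ∎

**Theorem 4.4 (Kalman-type test).** *For system (1.1) with constant $G$, the following are equivalent.*

1. *$L_d=\mathbb R^d$.*
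2. *The system is exactly controllable on $[0,T]$ for every $T>0$.*
3. *The system is approximately controllable on $[0,T]$ for every $T>0$.*

*When they hold, $z_0$ can be steered to $z_1$ with*

$$\|u\|_{L^\infty}\le C_T(|z_0|+|z_1|+b),\qquad b=\sup_{\mathbb R^d\times[0,T]}|f_\Theta-F|<\infty. \tag{4.4}$$

*Proof.* For every control, the solution $y$ from $z_0$ satisfies

$$|y(T)-\Psi_T^u(0)|\le c_0:=(|z_0|+bT)e^{\lambda T}. \tag{4.5}$$

**Step 1: (1) implies (2).** By Lemma 4.3, there are controls $u_i^\pm$ of duration at most $\varepsilon$ that take $0$ to within $\varepsilon$ of $\pm e_i$ under $\Psi$. For $v\in\mathbb R^d$, concatenate the $2d$ controls $\sigma(\pm v_i)u_i^\pm$. Precede them by the zero control, so that the total duration is $T$.

The resulting control $u_v$ depends continuously on $v$, and $\|u_v\|_{L^\infty}\le C|v|$. For small $\varepsilon$, (4.3) gives $|\Psi_T^{u_v}(0)-v|\le|v|/2$ for all $v$.

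Let $y_v$ be the corresponding solution of (1.1). By (4.5), the continuous map $v\mapsto v-y_v(T)+z_1$ preserves the ball of radius $2(c_0+|z_1|)$. A Brouwer fixed point gives $y_v(T)=z_1$ and the bound (4.4).

**Step 2: (3) implies (1).** Suppose that $L_d\ne\mathbb R^d$, and let $\pi$ be the orthogonal projection onto $L_d^\perp$. The polyhedral cone $\pi K_d$ contains no line. So there is a nonzero $\eta\in L_d^\perp$ with $\langle\eta,v\rangle\ge|v|$ on $\pi K_d$.

For $x(t)=\Psi_t^u(0)$ we have

$$\tfrac{d}{dt}\pi x=v+h,\qquad v=\pi F(x-\pi x)\in\pi K_d,\qquad |h|\le\lambda|\pi x| .$$

Put $I=\int_0^T|v|$. Then $|\pi x|\le Ie^{\lambda T}$ on $[0,T]$, and hence

$$\langle\eta,x(T)\rangle\ge I\bigl(1-|\eta|\lambda Te^{\lambda T}\bigr).$$

For small $T$ this is nonnegative for every control. By (4.5), all endpoints $y(T)$ lie in a half-space, so (3) fails.

Clearly (2) implies (3). ∎

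**Remark 4.1.** The pendulum and Duffing examples of [12] have $d=2$ and $G=e_2$. For a surrogate that keeps this operator, the test says that the first components of $F(e_2)$ and $F(-e_2)$ have strictly opposite signs.

### 4.3 One input and a free horizon

Replacing "every horizon" by "some horizon" destroys decidability. We construct a coordinate that can undergo a net decrease only by running a computation until it halts.

Fix a universal Turing machine and its two-register program. Add a dummy initial instruction, so that each input word is represented by a rational point $\xi\in D$. Take $V$, $E$ and $\ell$ from Theorem 3.3.

On $\mathbb R^{17}$, put $H_0=(\widehat V,0)$ and

$$H(x)=H_0(x)-(\lambda_0+3)x,$$

where $\lambda_0$ is a rational Lipschitz bound for $H_0$. By homogeneity, $e^{tH}x=e^{-(\lambda_0+3)t}e^{tH_0}x$.

Let $x_*$ be a positive rational multiple of $(E(\xi),1)$ with $|x_*|\le1$. Homogenize $\ell$ and rescale it to have norm at most $1$. Theorem 3.3 gives

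$$\text{the machine halts}\iff \ell(e^{tH}x_*)>0\ \text{ for some }t\ge0. \tag{4.6}$$

Moreover, $\langle H(x)-H(y),x-y\rangle\le-3|x-y|^2$. So if $\dot x=H(x)+h$ and $\dot y=H(y)$, then

$$|x(t)-y(t)|\le e^{-3(t-t_0)}|x(t_0)-y(t_0)|+\int_{t_0}^te^{-3(t-s)}|h(s)|\,ds. \tag{4.7}$$

Fix a rational $\Lambda\ge1+\operatorname{Lip}(H)$ and put $C=1+\Lambda$.

A single impulse in the direction $x_*$ starts the computation correctly. A spread-out input may corrupt it and produce a false halting signal. The next lemma bounds this signal by the overlap of two filters of the input, one running forward in time and one backward.

**Lemma 4.5 (Overlap inequality).** *Suppose that the machine does not halt. Let $\mu\ge0$ be integrable on $[0,T]$, and let*

$$\dot x=H(x)+\mu x_*,\qquad \dot\alpha=-\alpha+\mu,\qquad \dot\omega=\omega-\mu,$$

*with $x(0)=0$, $\alpha(0)=0$ and $\omega(T)=0$. Then*

$$\int_0^T\sigma(\ell(x))\,dt\le C\int_0^T\min\{\alpha,\omega\}\,dt .$$

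*Proof.* Both $\alpha$ and $\omega$ are nonnegative. Put $\rho=\min\{\alpha,\omega\}$. It suffices to prove the following bound and integrate it:

$$\sigma(\ell(x(t)))\le\rho(t)+\Lambda\int_0^te^{-(t-s)}\rho(s)\,ds. \tag{4.8}$$

By (4.7), $|x|\le\alpha$. This proves (4.8) when $\alpha(t)\le\omega(t)$.

Otherwise, let $t_0<t$ be the last time before $t$ at which $\alpha=\omega$. It exists because $\alpha(0)\le\omega(0)$. The function $e^s\alpha(s)$ is nondecreasing and $e^{-s}\omega(s)$ is nonincreasing. Hence

$$\alpha(s)\le e^{2(t_0-s)}\rho(s)\qquad(s\le t_0).$$

The function $y=x-\alpha x_*$ starts at $0$ and solves $\dot y=H(y)+h$ with $|h|\le\Lambda\alpha$. Thus (4.7) gives

$$|y(t_0)|\le\Lambda\int_0^{t_0}e^{-(t_0-s)}\rho(s)\,ds .$$

On $[t_0,t]$, the function $\tilde y=x+\omega x_*$ solves $\dot{\tilde y}=H(\tilde y)+\tilde h$ with $|\tilde h|\le\Lambda\omega=\Lambda\rho$. Its initial value is $y(t_0)+2\alpha(t_0)x_*$.

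Compare $\tilde y$ with the orbit of $H$ that starts from $2\alpha(t_0)x_*$ at time $t_0$. By (4.6) and homogeneity, $\ell\le0$ along that orbit. Therefore (4.7) gives

$$\ell(\tilde y(t))\le\Lambda\int_0^te^{-(t-s)}\rho(s)\,ds .$$

Since $|x(t)-\tilde y(t)|\le\rho(t)$, (4.8) follows. ∎

**Theorem 4.6 (Undecidability with one input).** *There are an integer $P$ and an algorithm that assigns to each input word of a fixed universal Turing machine a bias-free network $F:\mathbb R^{22}\to\mathbb R^{22}$ of width $P$ such that the system*

$$\dot y=F(y)+e_1u,\qquad u\in\mathbb R,$$

*has the following properties.*

- *If the machine halts, it is exactly controllable on $[0,T]$ for all sufficiently large $T$.*
- *Otherwise it is trapped, and some state cannot be driven to the origin even asymptotically.*

*Proof.* **Step 1 (the system).** For $g\in\mathbb R^2$ and integers $|j|\le19$, put

$$\theta_j(g)=\tfrac12\bigl(|g_1-(j-1)g_2|-2|g_1-jg_2|+|g_1-(j+1)g_2|\bigr).$$

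These bias-free networks are nonnegative and vanish when $g_2=0$. For integers $i$, the value $\theta_j(i,1)$ is $1$ if $i=j$ and $0$ otherwise. Set

$$\mu=\theta_0,\qquad v=(\theta_i-\theta_{-i})_{i=1}^{19},\qquad \nu=\sum_{j\ne0}\theta_j\ \ge\ \|v\|_{\ell^1}.$$

The state is $(g,Y,\zeta)$, where $Y=(x,\alpha,\omega)\in\mathbb R^{19}$ and $\zeta\in\mathbb R$. The equations are

$$\begin{aligned}
\dot g_1&=u,\qquad \dot g_2=g_1,\\
\dot Y&=(H(x),-\alpha,\omega)+\mu(g)\,(x_*,1,-1)+v(g),\\
\dot\zeta&=C\min\{\alpha,\omega\}+C\nu(g)-\sigma(\ell(x)).
\end{aligned} \tag{4.9}$$

Since $\min\{\alpha,\omega\}=\alpha-\sigma(\alpha-\omega)$, the drift is a bias-free network. It depends on the input word only through $x_*$.

**Step 2 (the machine does not halt).** Consider a trajectory on $[0,T]$ with $g(0)=0$ and $Y(0)=0$. Let $\bar x,\bar\alpha,\bar\omega$ be the functions of Lemma 4.5 for the signal $\mu(g(t))$. By (4.7) and variation of constants, applied backward in time for $\omega$,

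$$\int_0^T\bigl(|x-\bar x|+|\alpha-\bar\alpha|+|\omega-\bar\omega|\bigr)\,dt\le\int_0^T\nu\,dt+|\omega(T)| .$$

Insert this in the equation for $\zeta$ and apply Lemma 4.5. The terms containing $\nu$ cancel, leaving

$$\zeta(T)\ge\zeta(0)-C|\omega(T)| .$$

This holds for every control and every $T$. So the system is trapped, and no trajectory from $(0,0,1)$ tends to the origin.

**Step 3 (the machine halts).** For (4.9), the subspace $L_1$ is the $g$-plane. Evaluate the drift at $g=(j,1)$, $Y=0$. Lemma 4.3 shows that the vectors

$$(0,\pm e_i,C)\quad(1\le i\le19),\qquad\bigl(0,(x_*,1,-1),0\bigr)$$

are fast. The same computation shows that the subsystem $(g,Y)$ passes the test of Theorem 4.4.

Let $\mathcal R$ be the closure of the set reachable from the origin. It is invariant under the uncontrolled forward flow and under addition of fast vectors. In particular, $(0,0,2C)\in\mathcal R$.

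Now perform the following operations within $\mathcal R$, starting at the origin.

- Add the fast vector that gives $\omega=\varepsilon\in(0,1)$ and $\zeta=C\varepsilon$.
- Follow the uncontrolled flow until $\omega=1$. Meanwhile $x=0$, $\alpha=0$, and $\zeta$ is constant.
- Add $(x_*,1,-1)$ to $Y$, which gives $Y=(x_*,1,0)$.
- Follow the uncontrolled flow as $t\to\infty$.

In the last stage $\min\{\alpha,\omega\}=0$ and $Y\to0$. The last coordinate tends to

$$C\varepsilon-\int_0^\infty\sigma\bigl(\ell(e^{tH}x_*)\bigr)\,dt .$$

By (4.6), this is negative for small $\varepsilon$. Thus $\mathcal R$ contains points $(0,0,\zeta)$ of both signs.

We next reach such points exactly. By (4.4) with $b=0$, a state $(g,Y)$ of norm $\delta$ can be steered to zero in unit time with a control of size $O(\delta)$. Its trajectory is then $O(\delta)$, so $\zeta$ changes by $O(\delta)$. Hence there are controls $u^\pm$, of durations $T^\pm$, that take the origin exactly to points $(0,0,\zeta^\pm)$ with $\zeta^-<0<\zeta^+$.

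The system is homogeneous and invariant under translations of $\zeta$. Nonnegative multiples of $u^\pm$ therefore produce any change of $\zeta$ while returning $(g,Y)$ to zero.

Let $T>\max\{T^+,T^-\}$. Choose short controls that steer $(g,Y)$ from its initial value to zero, and from zero to its target. Between them, insert the required change of $\zeta$ and wait for the remaining time. This proves exact controllability on $[0,T]$. ∎

**Remark 4.2.** The architectures in Theorems 4.1 and 4.6 are fixed. The first-order theory of the real field is decidable [19]. So, for these architectures, the controllability properties in those theorems cannot be expressed by finitely many polynomial equations and inequalities in the weights with rational coefficients, even with quantifiers. This excludes algebraic criteria of Kalman or Hautus type.

## 5. Stability and Feedback Stabilization

Stability concerns every initial state, including those that encode no computation. Theorem 3.3(3) covers all of them. We combine it with a Lyapunov function that can stay constant and positive only along a rescaled orbit in $\Pi$.

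**Theorem 5.1 (Undecidability of stability).** *There are integers $d,P$ and an algorithm that assigns to each Turing machine $\mathcal M$ a bias-free network $F:\mathbb R^d\to\mathbb R^d$ of width $P$ with the following properties.*

- *If $\mathcal M$ is mortal, the origin is globally exponentially stable for $\dot y=F(y)$.*
- *Otherwise, some trajectory stays bounded away from the origin.*

*If the width may vary, one can take $d=17$.*

*Proof.* Take $V$ as in Theorem 4.1. After multiplying it by a small positive rational, we may assume that

$$\|\widehat V(x,e)\|_{\ell^\infty}\le\tfrac14\bigl(\|x\|_{\ell^\infty}+|e|\bigr).$$

On $\mathbb R^n\times\mathbb R$, consider

$$\dot x_i=\widehat V_i(x,e)-\bigl[\sigma(x_i-e)-\sigma(-x_i-e)\bigr],\qquad \dot e=\sigma(-e)-\frac{\phi(x,e)}{8n}. \tag{5.1}$$

If $\mathcal M$ is not mortal, an orbit of $V$ in $\Pi$ gives a solution with $e\equiv1$.

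Suppose that $\mathcal M$ is mortal. For either sign of $e$, the bracket in (5.1) differs from $x_i$ by at most $|e|$, and $\phi\le n(\|x\|_{\ell^\infty}+2|e|)$. Consider the norm

$$\mathcal W=\max\bigl\{\tfrac12\|x\|_{\ell^\infty},\,|e|\bigr\}.$$

It is the maximum of the linear forms $\pm x_i/2$ and $\pm e$. Where $\mathcal W>0$, a form attaining this maximum behaves as follows.

- If $|x_i|=2\mathcal W$, then $\frac d{dt}|x_i|\le\frac34\mathcal W-2\mathcal W+\mathcal W<0$.
- If $e=-\mathcal W$, then $\frac d{dt}(-e)\le-\mathcal W+\frac12\mathcal W<0$.
- If $e=\mathcal W$, then $\dot e=-\phi/(8n)\le0$.

Hence $\mathcal W$ is nonincreasing. Suppose that it tends to $w>0$ along some solution. The $\omega$-limit set then contains a complete orbit with $\mathcal W\equiv w$.

On this orbit, a form that equals $\mathcal W$ at some instant is at its maximum over time, so its derivative vanishes. Only the form $e$ allows this. Thus $e\equiv w$ and $\phi\equiv0$. The brackets in (5.1) vanish, and $x/w$ is an orbit of $V$ in $\Pi$. This contradicts Theorem 3.3(3).

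Therefore $\mathcal W$ decreases to zero along every solution. By Dini's theorem, the convergence is uniform on $\{\mathcal W=1\}$. By homogeneity, some fixed time halves $\mathcal W$ everywhere, which gives exponential stability. ∎

**Corollary 5.2.** *Each of the following properties is undecidable, for a suitable fixed size.*

1. *Global asymptotic stability of the origin for $\dot y=-y+\sigma(Ay)$, with $A$ rational.*
2. *Global asymptotic stabilizability by continuous feedback of $\dot y=F(y)+e_1u$, with $F$ a bias-free network.*

*Proof.* (1) For the field of Theorem 5.1, write $F(x)+x=W\sigma(A_0x)$. The columns of $W$ include the vectors $\pm e_i$ that represent the identity, so $W$ is onto. Put $A=A_0W$. Then $x=Wy$ solves $\dot x=F(x)$, and $\dot y=-y+\sigma(A_0x)$. If $F$ is exponentially stable, so is the equation for $y$. Otherwise some $Wy(t)$ does not tend to zero.

(2) Add to (5.1) a decoupled first coordinate with $\dot y_1=u$. If $\mathcal M$ is mortal, $u=-y_1$ stabilizes the system. Otherwise no feedback does. ∎

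## 6. Conclusion

One hidden ReLU layer suffices for a differential equation to simulate a Turing machine exactly. Consequently, controllability, stability and stabilizability of SA-NODEs cannot be decided from their weights, even for suitable fixed architectures. For constant control operators, the quantifier on the horizon is decisive: controllability on every horizon has a finite test, while controllability on some horizon is undecidable.

The negative results are worst-case statements and do not describe typical trained networks. We have not settled the case of one prescribed horizon together with a constant control operator, and we have not tried to minimize the dimensions.
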